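\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\xs}{x^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf On the Query Complexity of Optimization with\\
Randomly Corrupted Stochastic Subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under an acute angle condition with angle $\phi$, the normalized subgradient method is known to converge when each subgradient is replaced by an arbitrary vector with probability $p<\cos\phi/(1+\cos\phi)$. We determine what any algorithm can do above this threshold when the cost may change between queries while its minimizer stays fixed. Every $p<1/2$ can be tolerated, with a number of queries that does not depend on the dimension. For $p$ bounded away from $1/2$, this number is $\exp(\Theta(p^2/\cos^2\phi))$ up to polynomial factors. The known threshold is therefore optimal, up to a factor of order $\sqrt{\log(2/\cos\phi)}$, among all methods with polynomially many queries. The obstruction persists for independent samples of smooth, strongly convex costs with a common minimizer and condition number $\kappa$: any fixed corruption probability forces $\exp(\kappa^{1-o(1)})$ queries. The lower bounds are unconditional.
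\end{abstract}

\section{INTRODUCTION}
Stochastic and distributed optimization methods see a different cost at almost every step, because each gradient comes from a new data point or a new worker. Some of these gradients may also be false. A basic question is how large a rate of false gradients can be tolerated, and at what price.

Turan, Uribe, Wai and Alizadeh \cite{turan20} answered this question for the normalized subgradient method (NSM). Suppose that a trustworthy subgradient at $x$ makes an angle of at most $\phi<\pi/2$ with $x-\xs$, and put $\alpha=\cos\phi$. They proved that NSM converges if the corruption probability $p$ is below $\alpha/(1+\alpha)$, and gave an example on which it fails above that value. This leaves open whether the threshold belongs to the method or to the problem. For one fixed differentiable cost it belongs to the method, since repeating a query and taking the majority handles any $p<1/2$. But the proof in \cite{turan20} uses only the angle at the current iterate, so it also covers changing costs with a common minimizer. There, trustworthy answers need not agree with each other, and a majority vote is not available.

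This paper shows that in this setting the threshold belongs to the problem, in the sense of query complexity.
\begin{itemize}
\item The minimizer can be found for every $p<1/2$. For $p$ bounded away from $1/2$, halving the error takes $\mathrm{poly}(1/\alpha)\exp(O(p^2/\alpha^2))$ queries in any dimension (Theorem~\ref{thm:upper}).
\item Every algorithm needs $\exp(\Omega(p^2/\alpha^2))$ queries, even for quadratic costs (Theorem~\ref{thm:varying}). Thus polynomially many queries suffice if and only if $p=O(\alpha\sqrt{\log(2/\alpha)})$.
\item If the costs are independent samples from a fixed distribution, and each has condition number at most $\kappa$, then $\exp(\Omega(p^2\kappa/\log^6\kappa))$ queries are still needed (Theorem~\ref{thm:sampled}).
\end{itemize}
Without corruption, stochastic gradient descent solves the last problem in $O(\kappa)$ steps per halving. Corrupting one percent of the gradients leaves the minimizer identifiable, but makes the cost of finding it almost exponential in $\kappa$.

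\noindent\textbf{Related Work:} Three lines of research are closest to ours.
\begin{enumerate}
\item \emph{Optimization with corrupted gradients:} The acute angle condition is classical in the analysis of NSM \cite{shor}. For condition number $\kappa$, the guarantee of \cite{turan20} requires $p<1/(1+\kappa)$. Its stochastic extension \cite{turan21} places the same bound on the probability that an aggregated gradient is corrupted. Robust gradient descent \cite{prasad} and filtering \cite{sever} meet similar restrictions. The fast regression algorithms of \cite{jlst}, for instance, need $p\kappa^2$ or $p\kappa$ to be small, in a model where the data are visible. See \cite{haddock,berahas} for recent work. Breakdown points that depend on the problem parameters are known for heterogeneous workers \cite{allouah}, but there two instances are exactly indistinguishable. Theorem~\ref{thm:upper} rules out an argument of that kind in our setting.

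\item \emph{Learning halfspaces with a margin:} For margin $\gamma$ and constant error, Long and Servedio \cite{long} tolerate malicious noise at a rate of order $\gamma\sqrt{\log(1/\gamma)}$ in polynomial time. Diakonikolas, Kane and Manurangsi \cite{dkm} obtain approximation ratio $a$ in time exponential in $\widetilde O(1/(a\gamma)^2)$. For constant $a$, they prove a nearly matching lower bound under the Exponential Time Hypothesis, using sparse planted solutions. Our exponent has the same form, with $a=1/p$. In those problems polynomially many samples suffice, and the difficulty is computational. In ours the feedback distribution depends on the query, and the difficulty is a lack of information.

\item \emph{Depth, outlier removal and resisting oracles:} Lemma~\ref{lem:core} is related to dimension-free centerpoint theorems \cite{abmt}. Its proof borrows the exchange of entropy for covariance from measure decompositions \cite{eldan} and the use of a determinant to count outlier removals from \cite{dunagan}. Splitting an online learner into weighted copies is a known device \cite{auer,bendavid}. Hiding a term inside a maximum and smoothing locally is standard in oracle lower bounds \cite{nemirovski,guzman}.
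\end{enumerate}
We know of no earlier superpolynomial query lower bound for strongly convex costs with a common minimizer under independent corruption with $p<1/2$.

\noindent\textbf{Paper Organization:} Section~\ref{sec:setup} gives the model and an example. Section~\ref{sec:upper} analyzes a branching version of NSM. Section~\ref{sec:lower} constructs the hard instances and locates the threshold probability.

\noindent\textbf{Notations.} The norm is Euclidean, $\Ball(x,r)$ is a closed ball, and $\Pi_K$ is the projection onto $K$. The $j$th entry of $x$ is $x[j]$, the $j$th basis vector is $e_j$, and $\mathbf 1_D$ is the indicator vector of $D$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{PROBLEM SETUP}\label{sec:setup}
Let $\X\subset\R^d$ be a known convex compact set of diameter $R$, and let $\xs\in\X$ be unknown. At step $t$ the algorithm chooses a point $x_t$, and then a convex cost $f_t$ minimized over $\X$ at $\xs$ is selected. The feedback is
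\begin{equation}\label{eq:feedback}
h_t=\begin{cases}
g_t\in\partial f_t(x_t)&\text{with probability }1-p,\\
b_t&\text{with probability }p,
\end{cases}
\end{equation}
where $b_t$ is arbitrary. The coin in \eqref{eq:feedback} is independent of the past and of $f_t$, so the adversary cannot choose which answers to replace. The goal is to output a point $\hat x$ close to $\xs$. Algorithms may be randomized and know the parameters of the problem. We count only their queries.

\noindent\textbf{A toy example:} Let $\X$ be the probability simplex in $\R^d$, $d\ge3$, and let $\xs=e_i$. Query the barycenter $x$. For $j\ne i$, the angle between $e_j-x$ and $x-\xs$ has cosine $\alpha=1/(d-1)$. Suppose that the trustworthy answer is $e_j-x$ for a uniformly random $j\ne i$, and that the corrupt answer is $e_i-x$. If
\[
p=\frac1d=\frac{\alpha}{1+\alpha},
\]
the feedback is uniform on all $d$ vectors, whatever $i$ is. So at exactly the threshold of \cite{turan20}, repeating this query gives no information. This is not yet a lower bound, since there are only $d$ candidates and other queries can separate them. A hard instance must hide almost all of exponentially many candidates at every query point.

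We now define the costs and the two ways of selecting them.

\begin{definition}\label{def:angle}
A cost $f$ satisfies the \textbf{acute angle condition} with constant $\alpha=\cos\phi\in(0,1]$ if, for every $x\in\X\setminus\{\xs\}$, every $g\in\partial f(x)$ is nonzero and
\[
\ip{g}{x-\xs}\ge\alpha\|g\|\|x-\xs\|.
\]
\end{definition}

\begin{definition}\label{def:kappa}
A cost $f$ is \textbf{$\boldsymbol\kappa$-conditioned} if it is $1$-strongly convex on $\R^d$, its gradient is $\kappa$-Lipschitz, and $\nabla f(\xs)=0$.
\end{definition}

For such a cost, $g=\nabla f(x)$ and $u=x-\xs$ satisfy $(1+\kappa)\ip gu\ge\kappa\|u\|^2+\|g\|^2$ \cite[Theorem~2.1.12]{nesterov}. Hence Definition~\ref{def:angle} holds with $\alpha=2\sqrt\kappa/(1+\kappa)$, and in particular with $\alpha=\kappa^{-1/2}$.

\begin{definition}
The costs are \textbf{varying} if $f_t$ may depend on the past and on $x_t$. They are \textbf{sampled} if $f_1,f_2,\dots$ are independent draws from one fixed, unknown distribution.
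\end{definition}

Sampled costs are a special case of varying costs. They give the usual stochastic gradient oracle in the interpolation regime.

\section{ROBUSTNESS ANALYSIS}\label{sec:upper}
The method keeps a weighted population of NSM iterates. It looks for a query point such that any answer, true or false, challenges a large share of some part of the population. We first show that such a part exists and is not too light.

Let $P$ be a finite family of points with positive weights $w$. For nonempty $S\subseteq P$, let $\bar y_S$ and $\Sigma_S$ be the mean and covariance of the normalized weights on $S$. Call $S$ a \emph{$(\theta,\sigma)$-core} if
\begin{equation}\label{eq:core}
w\{y\in S:\ip{h}{y-\bar y_S}>-\sigma\}\ge\theta\,w(S)\qquad\text{for every unit vector }h.
\end{equation}

\begin{lemma}\label{lem:core}
Let $P$ lie in a ball of radius $1$ in $\R^d$, and let $\theta\in(0,1)$ and $\sigma\in(0,1]$. There is a $(\theta,\sigma)$-core $S$ with $w(S)\ge e^{-E}w(P)$, where
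\begin{equation}\label{eq:E}
E=C+C\min\Big\{\frac{\theta^2}{\sigma^2}\log\frac{e}{1-\theta},\ \theta d\log\frac2\sigma\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Normalize $w(P)=1$. Given a function $\Phi\ge0$ on the nonempty subsets of $P$, let $S$ maximize $\log w(S)-\Phi(S)$. Comparison with $P$ gives $w(S)\ge e^{-\Phi(P)}$. If $S$ is split into nonempty parts $A,B$ with $w(A)=\omega w(S)$, comparison with $A$ and $B$ gives
\begin{equation}\label{eq:split}
\Phi(S)-\omega\Phi(A)-(1-\omega)\Phi(B)\le\omega\log\frac1\omega+(1-\omega)\log\frac1{1-\omega}\le\log2.
\end{equation}

\emph{Case 1: $\theta>1/256$.} Take $\Phi(S)=2\sigma^{-2}\log\frac1{1-\theta}\cdot\operatorname{tr}\Sigma_S$. Suppose that some $h$ violates \eqref{eq:core}, and let $A$ be the set in \eqref{eq:core}. Then $0<\omega<\theta$ and $\|\bar y_B-\bar y_S\|\ge\sigma$. By the law of total variance,
\[
\operatorname{tr}\big(\Sigma_S-\omega\Sigma_A-(1-\omega)\Sigma_B\big)=\frac{1-\omega}{\omega}\|\bar y_B-\bar y_S\|^2.
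\]
Multiply the first inequality of \eqref{eq:split} by $\omega/(1-\omega)$ and use $\log(1/\omega)\le(1-\omega)/\omega$. This gives
\[
2\log\frac1{1-\theta}\le\omega+\log\frac1{1-\omega}\le2\log\frac1{1-\omega},
\]
a contradiction. So $S$ is a core, and $\operatorname{tr}\Sigma_P\le1$ gives the first bound in \eqref{eq:E}. For the second, cover the unit ball by at most $(1+6/\sigma)^d$ balls of radius $\sigma/3$. The points in the heaviest ball form a core.

\emph{Case 2: $\theta\le1/256$.} Take
\[
k=\Big\lfloor\frac1{256\theta}\Big\rfloor,\qquad\lambda=\frac{\sigma^2}{256\theta},\qquad\Phi(S)=\frac2k\log\det\Big(I+\frac{\Sigma_S}\lambda\Big).
\]
Then $\Phi(P)\le1024\,\theta\min\{1/\lambda,\ d\log(1+\sigma^{-2})\}$. It therefore suffices to find a core of weight at least $w(S)/2$.

Start from $S_0=S$. If $S_j$ is not a core, pick a violating unit vector $h_j$. Let $X=\ip{h_j}{y-\bar y_{S_j}}$, with $y$ drawn from the normalized weights on $S_j$, and let $v^2=\E X^2$. Since $\E X=0$ and $\Prob(X>-\sigma)<\theta$,
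\[
\sigma/2\le\E X^-=\E X^+\le v\sqrt\theta.
\]
Thus $v^2\ge64\lambda$ and $\E|X|\le2v\sqrt\theta$. Let $S_{j+1}$ consist of the points of $S_j$ with $|X|\le v/(64\sqrt\theta)$. By Markov's inequality this removes at most a fraction $128\theta$ of the weight. Also $\E[X^2\mathbf 1_{S_{j+1}}]\le v^2/32$.

Put $\omega_j=w(S_j)/w(S)$, so that $\omega_j\ge1/2$ for $j\le k$. We are done if one of $S_0,\dots,S_{k-1}$ is a core, so suppose that none is. Let $M_j=\lambda I+\omega_j\Sigma_{S_j}$. A second moment matrix is smallest when taken about the mean. Hence
\[
M_{j+1}\preceq M_j,\qquad h_j^TM_{j+1}h_j\le\lambda+\frac{\omega_jv^2}{32}\le\frac{\omega_jv^2}{16}\le\frac{h_j^TM_jh_j}{16}.
\]
Restrict these quadratic forms to $\mathcal V=\operatorname{span}(h_0,\dots,h_{k-1})$, whose dimension is $r\le k$. Their determinant drops by a factor of at least $16$ at each step.

Take $A=S_k$, $B=S\setminus S_k$ and $\omega=\omega_k$. The set $B$ is nonempty because $M_k\ne M_0$. Let $a_i$ be the eigenvalues of $M_0^{-1/2}(\lambda I+\Sigma_A)M_0^{-1/2}$, and define $a_i'$ in the same way from $B$. Since $\lambda I+\Sigma_A\preceq2M_k$, the compression of the first matrix to $M_0^{1/2}\mathcal V$ has determinant at most $2^r16^{-k}\le8^{-k}$. By Cauchy interlacing, the $r$ smallest $a_i$ have product at most $8^{-k}$. As $a-1-\log a\ge0$ for all $a>0$, it follows that
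\[
\sum_i(a_i-1-\log a_i)\ge k\log8-r\ge k.
\]
The inequality $\omega\Sigma_A+(1-\omega)\Sigma_B\preceq\Sigma_S$ gives $\sum_i[\omega(a_i-1)+(1-\omega)(a_i'-1)]\le0$. Using $\log a_i'\le a_i'-1$, we obtain
\[
\omega\sum_i\log a_i+(1-\omega)\sum_i\log a_i'\le-\omega\sum_i(a_i-1-\log a_i)\le-\frac k2.
\]
The left side of \eqref{eq:split} is therefore at least $1>\log2$, a contradiction.
\end{proof}

For $p\in(0,1/2)$ and $\sigma\in(0,1]$, Algorithm~\ref{alg:branch} uses the parameters
\begin{equation}\label{eq:params}
\Delta=\frac{p(1-2p)}2,\qquad\theta=2p+3\Delta,\qquad T=\Big\lceil\frac{4e^E\log(2/\Delta)}{\Delta\sigma^2}\Big\rceil,
\end{equation}
with $E$ as in \eqref{eq:E}. Note that $\theta\le7p/2$ and $1-\theta\ge(1-2p)/4$.

\begin{algorithm}[ht]
\caption{Branching Normalized Subgradient Method}\label{alg:branch}
\begin{algorithmic}
\Require A step size $\sigma$, a point $y_0$, and a convex compact set $K$ with $y_0\in K\subseteq\Ball(y_0,1)$
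\State Let $P$ consist of $y_0$, with weight $1$.
\For{$t=1$ to $T$}
\State Choose a $(\theta,\sigma)$-core $S\subseteq P$ with $w(S)\ge e^{-E}w(P)$, and propose $y_t=\bar y_S$.
\State Receive a nonempty list $H_t$ of unit vectors. Say that $h$ \emph{hits} $y$ if $\ip h{y-y_t}>-\sigma$.
\For{each $y\in S$ that is hit by at least a fraction $2p+2\Delta$ of $H_t$}
\State Replace $y$ by the points $\Pi_K(y-\sigma h)$, $h\in H_t$, each with weight $w(y)/(2|H_t|)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:branch}
In any complete run of Algorithm~\ref{alg:branch}, there is no $u\in K$ such that, in every round $t$, all but at most a fraction $2p+\Delta$ of $H_t$ satisfies
\begin{equation}\label{eq:margin}
\ip h{y_t-u}\ge2\sigma.
\end{equation}
\end{lemma}

\begin{proof}
Each $h$ hits at least a fraction $\theta$ of the weight of $S$. A point of $S$ that is not replaced is hit by less than a fraction $\theta-\Delta$ of $H_t$. By averaging, the replaced points have weight at least $\Delta w(S)$. Half of this weight is lost, so after $T$ rounds
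\[
w(P)\le(1-\Delta e^{-E}/2)^T\le(\Delta/2)^{2/\sigma^2}.
\]
Suppose that $u$ exists, and consider
\[
U=\sum_{y\in P}w(y)(\Delta/2)^{\|y-u\|^2/\sigma^2}\le w(P).
\]
Initially $U\ge(\Delta/2)^{1/\sigma^2}$. If $y$ is replaced, at least a fraction $\Delta$ of $H_t$ both hits $y$ and satisfies \eqref{eq:margin}. Each such $h$ has $\ip h{y-u}\ge\sigma$, and hence
\[
\|\Pi_K(y-\sigma h)-u\|^2\le\|y-u\|^2-\sigma^2.
\]
These children have total weight at least $\Delta w(y)/2$, so they contribute at least as much to $U$ as $y$ did. Thus $U$ never decreases, which contradicts the final bound on $w(P)$.
\end{proof}

The lemma forces the method to query near $\xs$. It also provides a test that recognizes a good query point. Together these give our first main result.

\begin{theorem}\label{thm:upper}
Suppose that the costs are varying and satisfy the acute angle condition with constant $\alpha$. Let $0\le p<1/2$, $\delta\in(0,1)$, $\epsilon\in(0,R)$ and $L=\lceil\log_2(R/\epsilon)\rceil$. A deterministic algorithm finds $\hat x$ with $\Prob(\|\hat x-\xs\|\le\epsilon)\ge1-\delta$ using at most
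\begin{equation}\label{eq:upper}
\Big(\frac2{\alpha(1-2p)}\Big)^{C}\exp\Big(C\min\Big\{\frac{p^2}{\alpha^2}\log\frac e{1-2p},\ pd\log\frac2\alpha\Big\}\Big)\,L\log\frac{2L}\delta
\end{equation}
queries. It queries only points of $\X$ and uses only the directions of the answers.
\end{theorem}

\begin{proof}
The algorithm needs only an upper bound on the corruption probability. If $p<\alpha/4$, we run it with $\alpha/4$ in place of $p$, and the exponential factor is then a constant. So assume $p\ge\alpha/4$. Set $r=1/14$ and $\sigma=\alpha r/2$, and use \eqref{eq:params}.

A \emph{batch} at $x$ consists of $m=\lceil2\Delta^{-2}\log(LT^3/\delta)\rceil$ queries at $x$. The answers are normalized, and a zero answer is replaced by a fixed unit vector. We use at most $LT^3$ batches. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every batch has at most $(p+\Delta/2)m$ corrupt answers. Assume this from now on.

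There are $L$ phases, each of which halves a known bound on the distance to $\xs$. The first starts from any point of $\X$ and the bound $R$. After rescaling, a phase starts with $y_0\in\X$ such that $\|y_0-\xs\|\le1$.

\emph{Finding candidates.} Run Algorithm~\ref{alg:branch} on $K=\X\cap\Ball(y_0,1)$, taking $H_t$ to be a batch at $y_t$. If $\|y_t-\xs\|\ge r$, every trustworthy answer satisfies \eqref{eq:margin} with $u=\xs$. By Lemma~\ref{lem:branch}, one of $y_1,\dots,y_T$ must be within distance $r$ of $\xs$.

\emph{Comparing candidates.} For each pair $a,a'$ of these candidates with $\|a-a'\|\ge6r$, start two new runs, from $a$ on $\X\cap\Ball(a,r)$ and from $a'$ on $\X\cap\Ball(a',r)$. Given their current proposals $y$ and $y'$, take a batch at $x=(y+y')/2$. If at least half of the batch satisfies $\ip h{y-y'}\ge0$, pass those vectors to the first run. Otherwise pass the remaining vectors to the second run. Only the run that receives a list advances. Repeat until one run has completed $T$ rounds, and declare its candidate the loser.

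Suppose that $\|a-\xs\|\le r$. The point $x$ is within $r$ of $(a+a')/2$, so $\|x-\xs\|\ge3r-2r=r$. Every trustworthy $h$ passed to the first run then satisfies
\[
\ip h{y-\xs}=\ip h{x-\xs}+\tfrac12\ip h{y-y'}\ge\alpha r=2\sigma.
\]
Each list has at least $m/2$ entries, so its corrupt fraction is at most $2p+\Delta$. By Lemma~\ref{lem:branch}, $a$ cannot lose. The same argument applies to $a'$.

Output a candidate that never loses. A candidate within $r$ of $\xs$ never loses, and it defeats every candidate at distance at least $6r$ from it. The output is therefore within $7r=1/2$ of $\xs$.

A phase uses at most $T+2T\binom T2\le T^3$ batches, so there are at most $LT^3m$ queries in total. Substituting \eqref{eq:E}, \eqref{eq:params} and $\Delta\ge\alpha(1-2p)/8$ gives \eqref{eq:upper}.
\end{proof}

\begin{remark}
The condition $p<1/2$ is necessary, since at $p=1/2$ the adversary can simulate a second cost with a different minimizer. Theorem~\ref{thm:upper} bounds queries only. The population can be much larger than \eqref{eq:upper}, and we make no claim about running time.
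\end{remark}

\section{HARD INSTANCES}\label{sec:lower}
Throughout this section $\X=\Ball(0,2)$, so $R=4$, and queries are allowed anywhere in $\R^d$. An instance in a lower dimension extends to $\R^d$ by adding half the squared norm of the extra coordinates to every cost, and the same known contribution to every corrupt answer. We may therefore decrease $d$ in the proofs.

Both constructions use the same random minimizer. Fix $q\in(0,1/8]$ with $n:=qd\ge8$. Let $s\in\{0,1\}^d$ have independent Bernoulli$(q)$ entries, conditioned on having between $n/2$ and $2n$ ones. This event has probability at least $1/2$ by Chebyshev's inequality. Put
\[
\xs=\frac{s-q\mathbf 1}{\sqrt n},\qquad\eta=\frac q{\sqrt n}=\sqrt{\frac qd},\qquad D(x)=\{j:x[j]<-\eta/2\}.
\]
Then $1/2\le\|\xs\|\le2$ and $\eta d=\sqrt n$, and $\xs[j]=-\eta$ whenever $s[j]=0$. For fixed $v\in[0,1]^d$, unit vector $z$, point $x$ and $a>0$, we have
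\begin{align}
\Prob\big(-\ip v\xs/\sqrt n\ge a\big)&\le2e^{-na^2/2},\label{eq:tail1}\\
\Prob\big(\ip z\xs\ge a\big)&\le2e^{-2na^2},\label{eq:tail2}\\
\Prob\big(\|x-\xs\|\le1/4\big)&\le2e^{-n/8}.\label{eq:tail3}
\end{align}
The factors $2$ pay for the conditioning. Without conditioning, \eqref{eq:tail1} is the Chernoff lower tail bound for $\ip vs$, whose mean is at most $n$, and \eqref{eq:tail2} is Hoeffding's inequality. For \eqref{eq:tail3}, take two independent copies of $s$. If both minimizers are within $1/4$ of $x$, the copies differ in at most $n/4$ places. The number of differences is binomial with mean at least $n$, so this has probability at most $e^{-n/4}$. Now take a square root.

\begin{lemma}\label{lem:hide}
Suppose that, given $s$, each query $x$ receives a fresh draw from a law $P_{x,s}$. Suppose also that there are laws $Q_x$, not depending on $s$, such that for every $x$,
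\[
\Prob_s\big(\|P_{x,s}-Q_x\|_{\rm TV}>\varepsilon\big)\le\varepsilon.
\]
Then every algorithm with at most $N$ queries has, for some $s$, $\Prob(\|\hat x-\xs\|\le R/16)\le2N\varepsilon+2e^{-n/8}$.
\end{lemma}

\begin{proof}
Run the algorithm with answers drawn from $Q_x$. Its queries $x_t$ and its output are then independent of $s$, so it succeeds with probability at most $2e^{-n/8}$ by \eqref{eq:tail3}. Couple the true run to this one optimally until they first disagree. The first disagreement occurs at step $t$ with probability at most $\E\|P_{x_t,s}-Q_{x_t}\|_{\rm TV}\le2\varepsilon$. This proves the bound on average over $s$, and hence for some $s$.
\end{proof}

\subsection{Varying Costs}

\begin{theorem}\label{thm:varying}
Let $p\in(0,1/2)$, $\kappa\ge2$ and $d,N\ge1$. For every algorithm with at most $N$ queries, there is an instance with varying $\kappa$-conditioned quadratic costs on which
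\[
\Prob\big(\|\hat x-\xs\|\le R/16\big)\le CN\exp\big(-c\min\{p^2\kappa,\ pd\}\big).
\]
\end{theorem}

\begin{proof}
The claim is trivial unless the minimum exceeds a large constant. Put $q=p/4$. Decrease $d$ if necessary, so that $\kappa-1\ge9216\,d/q$ while $n\ge c\min\{p^2\kappa,pd\}$ and $n\ge8$.

Fix a query $x$ and write $u=x-\xs$. Call $g$ \emph{admissible} if
\[
\ip gu\ge2\|u\|^2>0,\qquad\|g\|^2\le\tfrac12(\kappa-1)\ip gu.
\]
For such $g$, the vector $a=g-u$ satisfies $\ip au\ge\ip gu/2$ and $\|a\|\le\|g\|$. So $M=I+aa^T/\ip au$ satisfies $I\preceq M\preceq\kappa I$ and $Mu=g$. Thus $g$ is the gradient at $x$ of the $\kappa$-conditioned cost $y\mapsto\frac12(y-\xs)^TM(y-\xs)$.

If $\|x\|<4$, then $\|u\|\le6$, and $g$ is admissible as soon as $\ip gu\ge72$ and $\|g\|^2\le576^2d/q$. We define $Q_x$ in three cases.
\begin{enumerate}
\item If $\|x\|\ge4$, return $g=9x$. Since $\|\xs\|\le\|x\|/2$, we have $\ip gu\ge\frac92\|x\|^2\ge2\|u\|^2$ and $\|g\|^2\le18\ip gu$. So $g$ is admissible.
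\item If $\|x\|<4$ and $|D(x)|>d/2$, return $g=-576\,\mathbf 1_{D(x)}/\sqrt n$. Then $\|g\|^2\le576^2/q$ and $\ip gx\ge144$. By \eqref{eq:tail1}, $\ip g\xs\le72$ outside a set of $s$ of probability $2e^{-n/128}$. Outside that set, $g$ is admissible.
\item If $\|x\|<4$ and $|D(x)|\le d/2$, return $g=144e_j/\eta$ for a uniformly random $j\notin D(x)$. If $s[j]=0$, then $u[j]\ge\eta/2$ and $g$ is admissible. For every $s$, the probability that $s[j]=1$ is at most $2n/(d/2)=p$.
\end{enumerate}
Whenever $Q_x$ gives mass at least $1-p$ to admissible vectors, let $Q'$ be $Q_x$ conditioned on admissibility. Draw $g$ from $Q'$ and use the quadratic above as the cost. Draw the corrupt answer from the probability measure $(Q_x-(1-p)Q')/p$. Then $P_{x,s}=Q_x$. For the remaining pairs $(x,s)$, use the cost $\frac12\|\cdot-\xs\|^2$ and the corrupt answer $0$. Lemma~\ref{lem:hide} applies with $\varepsilon=2e^{-n/128}$.
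\end{proof}

\subsection{Sampled Costs}
The preceding costs were chosen after the query was seen. We now construct one distribution of costs that works for all queries. The difficulty is that the adversary can add answers but cannot suppress selected ones. A trustworthy answer that exposes $\xs$ must therefore be exponentially rare.

\begin{theorem}\label{thm:sampled}
Let $p\in(0,1/2)$, $\kappa\ge2$ and $d,N\ge1$. For every algorithm with at most $N$ queries, there is an instance with sampled $\kappa$-conditioned costs on which
\[
\Prob\big(\|\hat x-\xs\|\le R/16\big)\le CN\exp\Big(-c\min\Big\{\frac{p^2\kappa}{\log^6\kappa},\ \frac{pd}{\log^2\kappa}\Big\}\Big).
\]
This holds even if a trustworthy answer is the pair $(f_t(x_t),\nabla f_t(x_t))$ and a corrupt answer is an arbitrary pair. The law of the corrupt answer depends only on $x_t$ and $\xs$.
\end{theorem}

\begin{proof}
The claim is trivial unless the minimum exceeds a large constant, so $\kappa$ is large. Decrease $d$ to $\min\{d,\lfloor c_1p\kappa/\log^4\kappa\rfloor\}$ for a small constant $c_1$. It then suffices to prove the bound $CN\exp(-cpd/\log^2\kappa)$, with $pd/\log^2\kappa$ large. Let $\psi$ and $\Psi$ be the density and the upper tail of a standard Gaussian. Set
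\[
k=\lceil2\log_2\kappa\rceil,\qquad q=\frac p{4k},\qquad\tau=1+2\sqrt{\log\kappa},\qquad c_0=\Psi(7),
\]
\[
\zeta=\frac{c_0}{8\tau},\qquad\Gamma=1000\tau^2,\qquad G=\frac\Gamma\eta,\qquad\rho=\frac\zeta{2G}.
\]
We may assume $\tau\ge6$ and $8\le n\le p\kappa$. Since $2G^2/\zeta\le C(d/p)\log^{7/2}\kappa$, for small $c_1$ we have
\begin{equation}\label{eq:sizes}
\frac G{\kappa-1}\le\rho,\qquad\Psi(\tau-1)\le\kappa^{-2},\qquad2^{-k}\le\kappa^{-2}.
\end{equation}

\emph{Step 1: The distribution of costs.} Define
\[
V(x)=\max_{v\in[0,1]^d}\Big\{-\frac{\ip vx}{\sqrt n}-\frac{\|v\|^2}{4d}\Big\}-\frac1{16}.
\]
The maximizer is $v(x)=\Pi_{[0,1]^d}(-2x/\eta)$. Let $V_s$ be given by the same formula with the extra constraint $-\ip v\xs/\sqrt n\le1/16$. For $J=(j_1,\dots,j_k)\in\{1,\dots,d\}^k$, put
\[
A_J(x)=\Gamma\max\Big\{\|x\|-2,\ \max_{i\le k}\big(1+x[j_i]/\eta\big),\ V(x)\Big\},
\]
and define $A_{J,s}$ in the same way with $V_s$ in place of $V$.

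Write $\tilde x=10(\tau x,1)\in\R^{d+1}$. Let $\Lambda$ be $n$ times the standard Gaussian measure on $\R^{d+1}$, and let $\Lambda_s$ be its restriction to $\{z:\ip z{\tilde x^\star}\le0\}$. Given $s$, draw $j_1,\dots,j_k$ independently and uniformly from $\{j:s[j]=0\}$. Independently, draw a Poisson point process $\mathcal Z$ with intensity $\Lambda_s$. The cost is
\begin{align}
F(x)&=\max\Big\{A_{J,s}(x),\ \max_{z\in\mathcal Z,\ \|z\|\le3\sqrt d}\ip z{\tilde x},\ 1+\ip\xs{\xs-x}\Big\},\label{eq:F}\\
f(x)&=\tfrac12\|x\|^2+\min_y\Big\{F(y)+\tfrac{\kappa-1}2\|y-x\|^2\Big\},\label{eq:f}
\end{align}
where an empty maximum is $-\infty$. The last term of \eqref{eq:F} fixes the minimizer. The first term usually hides it, and the Poisson terms hide it when the first term does not.

The Moreau envelope in \eqref{eq:f} is convex and has a $(\kappa-1)$-Lipschitz gradient. So $f$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient. Every term in \eqref{eq:F} is convex and $G$-Lipschitz. Indeed, $V$ and $V_s$ have Lipschitz constant $q^{-1/2}\le1/\eta$, and the Poisson terms have Lipschitz constant $30\tau\sqrt d\le G$. By \eqref{eq:sizes}, the minimizing $y$ in \eqref{eq:f} lies in $\Ball(x,\rho)$. We will use two consequences.
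\begin{itemize}
\item[(a)] The pair $(f(x),\nabla f(x))$ is determined by $x$ and the restriction of $F$ to $\Ball(x,\rho)$.
\item[(b)] A term of \eqref{eq:F} that is at least $\zeta=2G\rho$ below another term at $x$ can be deleted without changing this restriction.
\end{itemize}
At $\xs$, the last term equals $1$ and all other terms are nonpositive. By (a) and (b), the envelope has gradient $-\xs$ there. Hence $\nabla f(\xs)=0$, and every sampled cost is $\kappa$-conditioned.

\emph{Step 2: Typical minimizers.} Fix a query $x$. Call $s$ \emph{typical} if
\[
-\ip{v(x)}\xs/\sqrt n\le1/32,\qquad\ip x\xs\le\|x\|/\tau.
\]
By \eqref{eq:tail1} and \eqref{eq:tail2}, this fails with probability at most $2e^{-n/2048}+2e^{-2n/\tau^2}$. Fix a typical $s$.

For $y\in\Ball(x,\rho)$ we have $|\ip{v(y)-v(x)}\xs|\le4\rho/\eta\le1/32$. Thus $v(y)$ satisfies the constraint in $V_s$, and
\begin{equation}\label{eq:public}
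A_{J,s}=A_J\quad\text{on }\Ball(x,\rho).
\end{equation}
Call $Z(z)=\ip z{\tilde x}/\|\tilde x\|$ the \emph{height} of $z$. The cosine $\chi$ of the angle between $\tilde x$ and $\tilde x^\star$ satisfies
\[
\chi\le\frac{\tau\|x\|+1}{\sqrt{\tau^2\|x\|^2+1}\,\sqrt{\tau^2\|\xs\|^2+1}}\le\frac3\tau\le\frac12.
\]
For a standard Gaussian $z$ conditioned on $Z(z)=a\in[0,2\tau]$, the variable $\ip z{\tilde x^\star}/\|\tilde x^\star\|$ has law $\mathcal N(\chi a,1-\chi^2)$. If $\chi\le0$, it is nonpositive with probability at least $1/2$. If $\chi>0$, its mean is at most $6$ and its variance is at least $3/4$, so this probability is at least $\Psi(7)$. Hence
\begin{equation}\label{eq:thin}
\Lambda_s(Z\in\mathcal I)\ge c_0\Lambda(Z\in\mathcal I)\quad\text{for every interval }\mathcal I\subseteq[0,2\tau].
\end{equation}

\emph{Step 3: What an answer reveals.} Call $J$ \emph{strong} if $A_J(x)\ge\tau\|\tilde x\|+1$, and \emph{weak} otherwise. This property does not involve $s$. We claim that at most a fraction $2^{-k}$ of $\{1,\dots,d\}^k$ is weak. First,
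\[
\tau\|\tilde x\|+1\le11\tau^2(1+\|x\|)\le\Gamma(1+\|x\|)/64.
\]
If $\|x\|\ge3$, then $\|x\|-2\ge(1+\|x\|)/4$, and every $J$ is strong. If $\|x\|<3$ and $|D(x)|>d/2$, the choice $v=\mathbf 1_{D(x)}$ gives $V(x)\ge1/16$, and again every $J$ is strong. If $\|x\|<3$ and $|D(x)|\le d/2$, then $J$ is strong as soon as some $j_i\notin D(x)$, because $1+x[j_i]/\eta\ge1/2$. This proves the claim.

Let $Z_{\max}$ be the largest height in $\mathcal Z$, and let $\mathcal W=\{z\in\mathcal Z:Z(z)\ge Z_{\max}-\zeta\}$. Define
\[
W=\begin{cases}\emptyset&\text{if $J$ is strong and }Z_{\max}\le\tau,\\ \mathcal W&\text{otherwise.}\end{cases}
\]
Let $\mathcal E$ be the event that $Z_{\max}\ge1$ and all points of $\mathcal Z$ have norm at most $3\sqrt d$. By \eqref{eq:thin} with $\mathcal I=[1,2]$ and Gaussian concentration of the norm,
\begin{equation}\label{eq:fail}
\Prob(\mathcal E^c)\le e^{-c_0n/8}+ne^{-d}.
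\end{equation}

On $\mathcal E$, the largest Poisson term at $x$ is at least $\|\tilde x\|\ge7(1+\|x\|)$. The last term of \eqref{eq:F} is at most $5+2\|x\|$, so (b) deletes it. It also deletes the Poisson terms outside $\mathcal W$. If $J$ is strong and $Z_{\max}\le\tau$, it deletes all Poisson terms. With \eqref{eq:public}, this shows that on $\mathcal E$,
\[
F(y)=\max\Big\{A_J(y),\ \max_{z\in W}\ip z{\tilde y}\Big\}\quad\text{for all }y\in\Ball(x,\rho).
\]
By (a), on $\mathcal E$ the trustworthy answer equals $\Xi_x(J,W)$ for a map $\Xi_x$ that does not involve $s$.

\emph{Step 4: One measure dominates the answers for all typical $s$.} Let $\mathcal S_a=\{z:a-\zeta\le Z(z)<a\}$. We first check that
\begin{equation}\label{eq:slab}
\Lambda(\mathcal S_a)\le1+\Lambda_s(Z>a)\quad\text{for all }a\ge1.
\end{equation}
For $a>\tau$, the left side is at most $n\Psi(\tau-1)\le1$. For $1\le a\le\tau$, \eqref{eq:thin} gives
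\[
\Lambda(\mathcal S_a)\le n\zeta\psi(a-1/\tau)\le e^2n\zeta\psi(a+1/\tau)\le\frac{c_0n}\tau\psi(a+1/\tau)\le\Lambda_s(Z>a).
\]

The highest point $z$ of $\mathcal Z$ has law $e^{-\Lambda_s(Z>Z(z))}\Lambda_s(dz)$. Given $z$, the rest of $\mathcal W$ is a Poisson process with intensity $\Lambda_s$ on $\mathcal S_{Z(z)}$. Both facts follow from the Mecke equation \cite[Theorem~4.1]{last}. This process is the Poisson process with intensity $\Lambda$ on the same slab, conditioned on having no point $z'$ with $\ip{z'}{\tilde x^\star}>0$. The conditioning multiplies probabilities by at most $e^{\Lambda(\mathcal S_{Z(z)})}$.

For $a\ge1$, define a measure $\mathcal M_a$ on finite sets as follows. Integrate a point $z$ against $\Lambda$ over $\{Z\ge a\}$, and adjoin to it a Poisson process with intensity $\Lambda$ on $\mathcal S_{Z(z)}$. This measure has mass $n\Psi(a)$ and does not involve $s$. By the preceding paragraph and \eqref{eq:slab},
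\[
\Prob(\mathcal W\in\cdot\,,\ Z_{\max}\ge a)\le e\,\mathcal M_a(\cdot).
\]
Given $J$, the law of $W$ restricted to $\mathcal E$ is therefore at most $\delta_\emptyset+e\mathcal M_\tau$ if $J$ is strong, and at most $e\mathcal M_1$ if $J$ is weak. Here $\delta_\emptyset$ is the unit mass at the empty set. The law of $J$ is at most $(1-2q)^{-k}\le(1-p/2)^{-1}$ times the uniform law on $\{1,\dots,d\}^k$.

Combine these bounds and push them forward by $\Xi_x$. We obtain a nonzero measure $\nu_x$ that does not involve $s$. For every typical $s$ it dominates $\mu_{x,s}$, the law of the trustworthy answer restricted to $\mathcal E$. By \eqref{eq:sizes} and $n\le p\kappa$, its mass is at most
\[
\frac{1+en\Psi(\tau)+en2^{-k}}{1-p/2}\le\frac{1+p/2}{1-p/2}\le\frac1{1-p}.
\]

\emph{Step 5: The adversary.} Let $Q_x$ be $\nu_x$ normalized to mass one. For typical $s$, the measure $Q_x-(1-p)\mu_{x,s}$ is nonnegative and has mass $p+(1-p)\Prob(\mathcal E^c)$. Draw the corrupt answer from its normalization $\xi_{x,s}$. Both $P_{x,s}$ and $Q_x$ then dominate $(1-p)\mu_{x,s}+p\,\xi_{x,s}$, so
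\[
\|P_{x,s}-Q_x\|_{\rm TV}\le\Prob(\mathcal E^c).
\]
For other $s$, let the corrupt answer be zero. By Step~2 and \eqref{eq:fail}, Lemma~\ref{lem:hide} applies with $\varepsilon=Ce^{-cn/\tau^2}$. Since $n/\tau^2\ge cpd/\log^2\kappa$, the theorem follows.
\end{proof}

\subsection{Threshold Probability}
Consider the least number of queries that suffices, for every $d$ and every $\X$, to reach error $R/16$ with probability $2/3$. Write it as $N_{\rm var}(\alpha,p)$ for varying costs with acute angle constant $\alpha$, and as $N_{\rm sam}(\kappa,p)$ for sampled $\kappa$-conditioned costs.

\begin{corollary}\label{cor:threshold}
For $0<p\le0.49$, $\alpha\in(0,1]$ and $\kappa\ge2$,
\begin{align*}
c\exp(cp^2/\alpha^2)&\le N_{\rm var}(\alpha,p)\le(2/\alpha)^C\exp(Cp^2/\alpha^2),\\
c\exp(cp^2\kappa/\log^6\kappa)&\le N_{\rm sam}(\kappa,p)\le\kappa^C\exp(Cp^2\kappa).
\end{align*}
In particular, $N_{\rm var}$ is polynomial in $1/\alpha$ if and only if $p=O(\alpha\sqrt{\log(2/\alpha)})$. The quantity $N_{\rm sam}$ is polynomial in $\kappa$ if $p=O(\kappa^{-1/2}\log^{1/2}\kappa)$, and only if $p=O(\kappa^{-1/2}\log^{7/2}\kappa)$.
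\end{corollary}

\begin{proof}
A $\kappa$-conditioned cost has acute angle constant $\kappa^{-1/2}$. The upper bounds follow from Theorem~\ref{thm:upper}. The lower bounds follow from Theorems~\ref{thm:varying} and~\ref{thm:sampled} with $d\ge p\kappa$, taking $\kappa=\alpha^{-2}$ in the first. If $\alpha^{-2}<2$, the first lower bound is trivial.
\end{proof}

The number $0.49$ can be replaced by any constant below $1/2$. The dependence on the dimension also has a consequence for cutting plane methods. With a perfect separation oracle, they locate a point to constant relative accuracy in polynomially many queries \cite{nemirovski}. Every trustworthy gradient in Theorem~\ref{thm:varying} separates the query from $\xs$. Taking $\kappa=d/p$ therefore shows that a randomized separation oracle with failure probability $p$ can require $c\exp(cpd)$ queries for the same task. Such an oracle cannot in general be amplified at polynomial cost, even if each call is correct with probability $0.99$.

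\begin{remark}
The lower bounds use the fact that each query draws a new cost. If an algorithm can query the same $\kappa$-conditioned cost repeatedly, with fresh corruption coins, majority voting removes the corruption at logarithmic cost for any fixed $p<1/2$. Repeated access to one sample thus gives an almost exponential saving.
\end{remark}

\section{CONCLUSIONS}
For changing costs with a common minimizer, random corruption has two thresholds. The minimizer remains identifiable up to $p=1/2$. It can be found with polynomially many queries only up to $p$ of order $\cos\phi\sqrt{\log(2/\cos\phi)}$, and plain NSM reaches this level up to the logarithmic factor. For $p$ bounded away from $1/2$, the query complexity is $\exp(\Theta(p^2/\cos^2\phi))$ up to polynomial factors. For sampled, smooth and strongly convex costs, the same description holds up to logarithmic factors in the exponent. We leave open whether these factors can be removed, and whether the query bound of Theorem~\ref{thm:upper} can be attained with a comparable running time.

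\begin{thebibliography}{99}
\bibitem{turan20} B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, ``On robustness of the normalized subgradient method with randomly corrupted subgradients,'' arXiv:2009.13725, 2020.
\bibitem{shor} N. Z. Shor, \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.
\bibitem{turan21} B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, ``Robust distributed optimization with randomly corrupted gradients,'' arXiv:2106.14956, 2021.
\bibitem{prasad} A. Prasad, A. S. Suggala, S. Balakrishnan, and P. Ravikumar, ``Robust estimation via robust gradient estimation,'' \emph{J. R. Stat. Soc. Ser. B}, vol. 82, 2020.
\bibitem{sever} I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, J. Steinhardt, and A. Stewart, ``Sever: A robust meta-algorithm for stochastic optimization,'' arXiv:1803.02815, 2018.
\bibitem{jlst} A. Jambulapati, J. Li, T. Schramm, and K. Tian, ``Robust regression revisited: Acceleration and improved estimation rates,'' arXiv:2106.11938, 2021.
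\bibitem{haddock} J. Haddock, A. Ma, and E. Rebrova, ``Quantile-based loss filtering for outlier-robust stochastic gradient descent,'' arXiv:2609.13040, 2026.
\bibitem{berahas} A. S. Berahas, L. Cao, and K. Scheinberg, ``Stochastic and noisy oracles in smooth continuous optimization,'' arXiv:2610.41086, 2026.
\bibitem{allouah} Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, ``Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity,'' in \emph{NeurIPS}, 2023.
\bibitem{long} P. M. Long and R. A. Servedio, ``Learning large-margin halfspaces with more malicious noise,'' in \emph{NeurIPS}, 2011.
\bibitem{dkm} I. Diakonikolas, D. M. Kane, and P. Manurangsi, ``Nearly tight bounds for robust proper learning of halfspaces with a margin,'' arXiv:1908.11335, 2019.
\bibitem{abmt} K. Adiprasito, I. B\'ar\'any, N. H. Mustafa, and T. Terpai, ``Theorems of Carath\'eodory, Helly, and Tverberg without dimension,'' \emph{Discrete Comput. Geom.}, vol. 64, 2020.
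\bibitem{eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, vol. 176, 2020.
\bibitem{dunagan} J. Dunagan and S. Vempala, ``Optimal outlier removal in high-dimensional spaces,'' \emph{J. Comput. Syst. Sci.}, vol. 68, 2004.
\bibitem{auer} P. Auer and P. M. Long, ``Structural results about on-line learning models with and without queries,'' \emph{Machine Learning}, vol. 36, 1999.
\bibitem{bendavid} S. Ben-David, D. P\'al, and S. Shalev-Shwartz, ``Agnostic online learning,'' in \emph{COLT}, 2009.
\bibitem{nemirovski} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{guzman} C. Guzm\'an and A. Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol. 31, 2015.
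\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{last} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\end{thebibliography}

\end{document}
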